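# A Short Proof of the Approximation Guarantee for Survivable Multicommodity Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The main theorem of Todimala and Ramamurthy (INFOCOM 2006) asserts a $2(1+\omega)$ approximation for fractional survivable maximum multicommodity flow, where the candidate path pairs and the classes that share backup capacity are listed explicitly. We show that the theorem is false for the algorithm printed there. We prove the guarantee for the same problem, with the better ratio $1+\omega$, for a different algorithm that repeats a single rescaling step. The proof consists of one use each of Jensen's inequality, Hölder's inequality and the inequality of arithmetic and geometric means. Counting powers and roots as single operations, the running time is nearly linear in the input size for fixed $\omega$, and is within the bound originally claimed. A short reduction gives the ratio $1+\omega$ for the fractional concurrent and cost-bounded concurrent problems as well.

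Keywords: Multicommodity Flow, Shared Protection, Approximation Algorithms, Multiplicative Updates.

## I. Introduction

A multicommodity flow routes traffic between several node pairs of a capacitated network. The flow is survivable if every unit sent on a primary path is backed by capacity on a disjoint secondary path. Under shared protection, primary paths that cannot fail together may use the same backup capacity. The load of an edge is then a sum of maxima of path flows.

The authors in [1] formulate three such problems over a given list of path pairs: *survivable maximum multicommodity flow (SMMF)*, *survivable maximum concurrent flow (SMCF)* and its *minimum cost* version *(MC-SMCF)*. Their main result [1, Theorem 1] is a $2(1+\omega)$ approximation for SMMF, built on the schemes of [2] and [3]. Their Theorems 3 and 5 are the analogues for the other two problems. Other models of shared recovery are treated in [4] and [5].

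Read as a statement about the algorithm printed in [1], the main theorem cannot be proved, since that algorithm has unbounded ratio on a network with six nodes. The algorithm must therefore change. We keep the problem and the claimed time bound, and improve the ratio to $1+\omega$.

We know of no published correction of [1], but two routes to one are apparent. The first is to solve the linear program (LP) of [1] exactly, which moves all the work into a general LP solver. The second is to expand the maxima into an ordinary packing LP, which can have exponentially many constraints, and to run a packing algorithm on it implicitly. This route inherits the analysis of that algorithm. The authors in [2] need a recurrence for the dual objective, a bound on the overload of each edge, a final scaling, a tuned initial length and a separate count of iterations. The authors in [6] give a simplified analysis of a nearly linear time method, which uses gradient truncation, a local smoothness lemma and an induction on a duality gap.

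Our proof needs none of these steps and handles the maxima directly. Every iterate is feasible, the number of iterations is fixed in advance, and there is one parameter. The complete argument is in Section IV-B. The method belongs to the family of multiplicative gradient iterations, and its sources are credited in Section III-C.

Section II defines the problems and Section III describes the technique. Section IV proves the main theorem. Sections V and VI treat SMCF and MC-SMCF. Section VII gives the counterexample, and Section VIII concludes.

## II. Survivable Multicommodity Flow Problems

### A. Survivable Flow under Shared Protection

We use the model of [1]. The directed graph $G=(V,E)$ has $n$ nodes, $m$ edges and capacities $c(e)>0$. There are $k$ commodities. Commodity $j$ has a nonempty list $\Gamma_j$ of pairs $P=(p,q)$ of disjoint simple paths from $s_j$ to $t_j$, where $p$ is primary and $q$ is secondary. Let $\Gamma$ be the disjoint union of these lists, and let $N=|\Gamma|$.

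For each edge $e$, the pairs whose secondary path uses $e$ are partitioned into classes, and the primary paths within a class are pairwise disjoint. As in [1], this partition $\Pi_e$ is fixed before the flow is computed.

The LP of [1] has a flow $w_P\ge 0$ for each pair and a reservation $b(e,Q)$ for each $Q\in\Pi_e$. It requires $b(e,Q)\ge w_P$ for all $P\in Q$. Taking the smallest permitted reservations, $w$ is feasible exactly when

$$\sum_{P=(p,q):\,e\in p} w_P+\sum_{Q\in\Pi_e}\max_{P\in Q}w_P\le c(e)\qquad\text{for all } e. \tag{1}$$

The SMMF problem is to maximize $\sum_P w_P$ subject to (1).

### B. A Common Form for the Constraints

Regard each primary use of $e$ as a class with one member, and give every class of $e$ the coefficient $a_Q=1/c(e)$. Discard unused edges. Then (1) becomes

$$\sum_{Q\in\mathcal C_e}a_Q\max_{P\in Q}w_P\le 1\qquad\text{for all } e. \tag{2}$$

We work with any system of this form. It has $m\ge2$ *resources* $e$. Each resource has a nonempty list $\mathcal C_e$ of nonempty classes $Q\subseteq\Gamma$, and each list entry has its own coefficient $a_Q>0$. Every pair lies in some class. The objective is

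$$\operatorname{val}(w)=\sum_P v_Pw_P,$$

with given profits $v_P>0$. For SMMF all profits are 1.

The size of the system is $S=\sum_e\sum_{Q\in\mathcal C_e}|Q|$. For SMMF this is the total length of the listed paths. Define the bottleneck $u_P$ by

$$\frac1{u_P}=\max_e\sum_{Q\in\mathcal C_e:\,P\in Q}a_Q .$$

Every feasible flow satisfies $w_P\le u_P$. For SMMF, $u_P$ is the smallest capacity on the two paths of $P$.

## III. Approximation Technique

### A. Replacing Maxima by Norms

Fix an integer $r\ge2$. For a flow $w$ with positive entries, define the reservations and loads

$$b_Q=\Big(\sum_{P\in Q}w_P^{\,r}\Big)^{1/r},\qquad L_e=\sum_{Q\in\mathcal C_e}a_Qb_Q. \tag{3}$$

Call $w$ *safe* if $\sum_e L_e^r\le1$. A safe flow is feasible, because $b_Q\ge\max_{P\in Q}w_P$ and $L_e\le1$.

### B. The Length of a Path Pair

The length of $P$ at the flow $w$ is

$$l_P=\sum_e L_e^{r-1}\sum_{Q\in\mathcal C_e:\,P\in Q}a_Q\Big(\frac{w_P}{b_Q}\Big)^{r-1}>0. \tag{4}$$

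This is the partial derivative of $\frac1r\sum_eL_e^r$ with respect to $w_P$, although the proof uses only formula (4). A pair pays for a heavily loaded edge to the extent that it determines the reservation of its class there.

### C. Survey of Related Techniques

Multiplying each variable by a function of its partial derivative goes back to the capacity algorithms of Arimoto [7] and Blahut [8] and the portfolio algorithm of Cover [9]. The authors in [10] and [11] analyze general methods of this kind, the latter for log-homogeneous objectives by means of mirror descent. We claim no novelty for the form of our step.

The use of Jensen's inequality in Lemma 1 is the separable majorization familiar from De Pierro [12]. Telescoping the updates of one coordinate and then averaging, as in Theorem 1, is the device used for John ellipsoids in [13]. The authors in [6] use high powers of the loads for packing LPs, and the authors in [14] use coordinate scaling to compute norms of nonnegative matrices. For ordinary packing LPs, the authors in [15] obtain a better dependence on the accuracy than ours, by a longer argument.

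Our contribution is to combine these ideas with the nested norms (3), so that shared protection requires no separate analysis.

## IV. Survivable Maximum Multicommodity Flow (SMMF)

### A. The Algorithm

The algorithm is shown in Fig. 1. Each iteration updates all pairs simultaneously. Throughout, $H=mN$.

> **Rescaling Algorithm**
>
> 1. Set $w_P\leftarrow u_P/H$ for all $P$.
> 2. Repeat $r^2$ times: compute the lengths (4), and replace $w$ by $w'$, where
> $$w'_P=w_P\left(\frac{v_P}{\operatorname{val}(w)\,l_P}\right)^{1/r}. \tag{5}$$
> 3. Return the iterate of largest value.

Fig. 1. The Rescaling Algorithm.

### B. The Analysis

*Lemma 1:* Every iterate is safe.

*Proof:* All iterates are positive. For the initial flow, $b_Q\le\sum_{P\in Q}w_P$ gives $L_e\le\sum_Pw_P/u_P=1/m$, so this flow is safe.

Now let primes denote the quantities (3) at $w'$. For each $e$, the weights $a_Qb_Q/L_e$ sum to 1. Jensen's inequality gives

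$$(L'_e)^r=L_e^r\Big(\sum_{Q\in\mathcal C_e}\frac{a_Qb_Q}{L_e}\cdot\frac{b'_Q}{b_Q}\Big)^r\le L_e^{r-1}\sum_{Q\in\mathcal C_e}\frac{a_Q}{b_Q^{r-1}}\sum_{P\in Q}(w'_P)^r .$$

Summing over $e$, and using (4) and then (5),

$$\sum_e(L'_e)^r\le\sum_P\frac{l_P\,(w'_P)^r}{w_P^{\,r-1}}=\sum_P\frac{v_Pw_P}{\operatorname{val}(w)}=1.\qquad\blacksquare$$

*Lemma 2:* If $l$ is the length function of a safe flow $w$, then every feasible flow $x$ satisfies $\sum_Pl_Px_P\le H^{1/r}$.

*Proof:* By Hölder's inequality, if the $r$th powers of $h$ nonnegative numbers sum to at most 1, then their $(r-1)$th powers sum to at most $h^{1/r}$. Apply this to the at most $N$ numbers $w_P/b_Q$ of each class, and then to the $m$ numbers $L_e$. Using (2) for $x$,

$$\begin{aligned}\sum_Pl_Px_P&=\sum_eL_e^{r-1}\sum_{Q\in\mathcal C_e}a_Q\sum_{P\in Q}\Big(\frac{w_P}{b_Q}\Big)^{r-1}x_P\\ &\le N^{1/r}\sum_eL_e^{r-1}\sum_{Q\in\mathcal C_e}a_Q\max_{P\in Q}x_P\;\le\;N^{1/r}m^{1/r}.\qquad\blacksquare\end{aligned}$$

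*Theorem 1:* For every system (2), the Rescaling Algorithm returns a feasible flow whose value is at least $H^{-2/r}$ times the optimum. In particular, for $\omega>0$ and

$$r=\max\left\{2,\left\lceil\frac{2\ln H}{\ln(1+\omega)}\right\rceil\right\},$$

it is a $(1+\omega)$ approximation algorithm for the SMMF problem.

*Proof:* The output is feasible by Lemma 1. Let $W$ be its value, let $T=r^2$, and let $w^{(i)}$ and $l^{(i)}$ be the flow and its lengths after $i$ iterations.

Fix a pair $P$. By (5),

$$\frac{W\,l_P^{(i)}}{v_P}\ge\left(\frac{w_P^{(i)}}{w_P^{(i+1)}}\right)^{r}.$$

The product of the right sides telescopes. The inequality of arithmetic and geometric means therefore gives

$$\frac W{v_P}\cdot\frac1T\sum_{i=0}^{T-1}l_P^{(i)}\ge\left(\frac{w_P^{(0)}}{w_P^{(T)}}\right)^{r/T}\ge H^{-1/r},$$

where we used $w_P^{(0)}=u_P/H$ and $w_P^{(T)}\le u_P$.

Let $x$ be an optimal flow. Multiply by $v_Px_P$, sum over $P$ and apply Lemma 2:

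$$H^{-1/r}\operatorname{val}(x)\le\frac WT\sum_{i=0}^{T-1}\sum_Pl_P^{(i)}x_P\le W H^{1/r}.\qquad\blacksquare$$

### C. Running Time

We count arithmetic operations, comparisons, powers and roots as single operations.

*Theorem 2:* For $0<\omega\le1$ and $r$ as in Theorem 1, the Rescaling Algorithm performs $O(\omega^{-2}\log^2(mN))$ iterations of $O(S)$ operations each.

*Proof:* There are $r^2$ iterations, and $r=O(\omega^{-1}\log H)$. One pass over the classes computes (3), and a second computes (4). The update (5) takes $O(N)$ operations, and $N\le S$. ■

The time bound in [1, Section IV-C] is

$$O\big(\lceil\eta_G\rceil\,\lceil\epsilon^{-1}\log_{1+\epsilon}n\rceil\,kn\big),$$

where $\epsilon=\Theta(\omega)$ and $\eta_G=\sum_ec(e)/\min_ec(e)\ge m$. It assumes a constant number of path pairs for each node pair. Under that assumption $S=O(kn)$ and $N=O(m^2)$, so Theorem 2 gives $O(kn\,\omega^{-2}\log^2m)$ operations. The factor $\eta_G\log n$ is thus replaced by $\log^2m$, which does not depend on the capacities.

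The update need not be computed exactly. Suppose that each value (5) is rounded down by a factor in $[H^{-1/r^2},1]$. Lemma 1 still holds, because the loads are monotone in the flow. The telescoping estimate loses one more factor $H^{-1/r}$, so the ratio becomes $H^{3/r}$. Increasing $r$ by a factor of $3/2$ restores the guarantee.

## V. Survivable Maximum Concurrent Flow (SMCF)

Each commodity now has a demand $d_j>0$. Write $w(\Gamma_j)=\sum_{P\in\Gamma_j}w_P$. The problem is to maximize $\min_jw(\Gamma_j)/d_j$ subject to (2). Let $\lambda^*$ be the optimum. We reduce this problem to Theorem 1 by a standard multiplicative weights argument (see [16], [17]).

### A. The Algorithm

The algorithm in Fig. 2 keeps a target $\mu$ and a weight $y_j$ for each commodity. It adds the constraints $w(\Gamma_j)\le\mu d_j$ to the system. Each of these has the form (2), with one-member classes of coefficient $1/(\mu d_j)$.

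> **Concurrent Algorithm**
>
> 1. Set $\epsilon=\omega/8$ and $K=\lceil\epsilon^{-1}\log_2(2k)\rceil$. Set $\mu\leftarrow\min_ju(\Gamma_j)/d_j$ and $y_j\leftarrow1$ for all $j$.
> 2. Repeat until $K$ flows have been accepted:
>    - Run the Rescaling Algorithm with ratio $1+\epsilon$ on (2) together with the constraints $w(\Gamma_j)\le\mu d_j$. Use the profits $v_P=y_j/(\mu d_j)$ for $P\in\Gamma_j$.
>    - For its output $w$, compute the shortfalls $z_j=1-w(\Gamma_j)/(\mu d_j)\in[0,1]$.
>    - If $\sum_jy_jz_j\le\epsilon\sum_jy_j$, accept $w$ and set $y_j\leftarrow y_j(1+z_j)$ for all $j$. Otherwise set $\mu\leftarrow(1-\epsilon)\mu$.
> 3. Return the average of the accepted flows.

Fig. 2. The Concurrent Algorithm.

### B. The Analysis

*Lemma 3:* The target always satisfies $\mu\ge(1-\epsilon)\lambda^*$, and at most $1+\epsilon^{-1}\ln N$ flows are rejected.

*Proof:* Every feasible flow is at most $u$ in each coordinate, and $u/N$ is feasible. Hence the initial target lies in $[\lambda^*,N\lambda^*]$.

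Suppose that $\mu\le\lambda^*$. Scaling down each commodity of an optimal flow gives a feasible flow with all shortfalls zero, whose value is $\sum_jy_j$. By Theorem 1, the computed flow has value

$$\sum_jy_j(1-z_j)\ge(1-\epsilon)\sum_jy_j,$$

so it is accepted. Thus $\mu$ decreases only when $\mu>\lambda^*$, and both claims follow. ■

*Theorem 3:* For $0<\omega\le1$, the Concurrent Algorithm is a $(1+\omega)$ approximation algorithm for the concurrent problem over any system (2), and in particular for SMCF.

*Proof:* The constraints (2) are convex, so the output is feasible. Each acceptance multiplies $\sum_jy_j$ by at most $1+\epsilon$. Let $\bar z_j$ be the average shortfall of commodity $j$ over the accepted flows. Since $2^z\le1+z$ on $[0,1]$, the final weights satisfy

$$2^{K\bar z_j}\le y_j\le k(1+\epsilon)^K.$$

Therefore $\bar z_j\le(\log_2k)/K+\log_2(1+\epsilon)\le3\epsilon$. By Lemma 3, the amount of commodity $j$ in the output is at least

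$$(1-3\epsilon)(1-\epsilon)\lambda^*d_j\ge(1-\omega/2)\lambda^*d_j\ge\frac{\lambda^*d_j}{1+\omega}.\qquad\blacksquare$$

### C. Running Time

Since $k\le N$, Lemma 3 shows that there are $O(\omega^{-1}\log(2N))$ calls to the Rescaling Algorithm. Each call has $m+k$ resources and size $S+N\le2S$. By Theorem 2, the total is $O(S\,\omega^{-3}\log^3(mN))$ operations.

## VI. Minimum Cost Survivable Maximum Concurrent Flow (MC-SMCF)

This problem adds edge costs $s(e)\ge0$ and a budget $B>0$ to SMCF. The cost of a flow is the sum over all edges of $s(e)$ times the left side of (1), and it may not exceed $B$.

*Theorem 4:* For $0<\omega\le1$, a $(1+\omega)$ approximation for MC-SMCF can be computed in $O(S\,\omega^{-3}\log^3(mN))$ operations.

*Proof:* The budget is one more resource of the form (2). For every edge $e$ of positive cost, its list contains a copy of each class of $e$ with coefficient $s(e)/B$. (If all costs are zero, no resource is needed.) This at most doubles $S$, and Section V applies. ■

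## VII. A Counterexample for the Original Algorithm

The algorithm of [1, Fig. 3] has a parameter $0<\epsilon<1$. It gives every edge the initial primary length

$$\delta_1=(1+\epsilon)\big((1+\epsilon)n\big)^{-1/\epsilon}.$$

While some pair $P=(p,q)$ has a primary path of length less than 1, it adds $u_P$ to $w_P$ and multiplies the length of each $e\in p$ by $1+\epsilon u_P/c(e)$. At the end, all flows are divided by a common factor [1, Lemma 4]. Secondary lengths are also stored, but they affect neither the choice of $P$ nor the stopping rule.

*Theorem 5:* For every $M\ge1$ there is an SMMF instance with six nodes and optimum $M+1$ on which every feasible multiple of the flow computed by this algorithm has value at most 4. This holds for every $\epsilon\in(0,1)$ and every order of selection.

*Proof:* Take two commodities on disjoint node sets. Commodity $j$ has one pair, with primary path $s_j\to t_j$ and secondary path $s_j\to o_j\to t_j$. The two secondary edges of commodity 1 have capacity 1, and all other edges have capacity $M$. The bottlenecks are $u_1=1$ and $u_2=M$, and the optimum is $M+1$.

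Let $\Lambda=\ln(1/\delta_1)$. Since $\delta_1\le1/6$, we have $\Lambda>1$. Each selection of pair 1 adds one unit of flow and multiplies its primary length by $1+\epsilon/M$. Hence $w_1\ge M\Lambda/\epsilon$ at termination.

Pair 2 is selected at most $1+\Lambda/\ln(1+\epsilon)\le3\Lambda/\epsilon$ times, so $w_2\le3M\Lambda/\epsilon\le3w_1$. A feasible multiple of $w$ sends at most one unit on pair 1, and hence at most four units in total. ■

For $M+1>8(1+\omega)$, this contradicts [1, Theorem 1] as stated. The proof of [1, Lemma 3] assumes the dual constraint that the primary length of an edge dominates the sum of the secondary lengths in each of its classes. The algorithm does not enforce this constraint, and nothing else in it limits the load on a backup edge.

## VIII. Conclusions

The guarantee claimed in [1] for fractional SMMF fails for the algorithm given there, but holds with ratio $1+\omega$ for the Rescaling Algorithm. Jensen's inequality keeps the iterates feasible, Hölder's inequality bounds the total length of any feasible flow, and a telescoping product shows that every pair is long on average. The same ratio follows for fractional SMCF and MC-SMCF. We make no claim about the integral versions discussed in [1, Section VII], or about the choice of the partitions $\Pi_e$.
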